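# ON COLLAPSING CLUSTERS OF ZEROES: THE ROLE OF THE EMBEDDING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small perturbation of a square analytic system splits an isolated zero of multiplicity $m$ into a cluster of $m$ zeroes. We ask how much the perturbed system must be changed to merge the cluster into one zero, in terms of the diameter $\delta$ of the cluster. Near a zero of embedding dimension one, a change of size $O(\delta^2)$ suffices. We prove that this characterizes embedding dimension one: near any other isolated multiple zero, no bound $O(\delta^\vartheta)$ with $\vartheta>1$ holds. From embedding dimension three on, no positive exponent is valid for all multiplicities. For every $n\ge3$ and every $\vartheta>0$ we give an explicit map $(x_1^{a_1},\dots,x_n^{a_n})$ near which the bound $O(\delta^\vartheta)$ fails. In embedding dimension two the optimal exponent is $1$ for a zero of each multiplicity $m\geq 4$. Whether it is $1$ for all of them is left open.

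**Contents**

Introduction
1. Reduction to Finite Dimension
2. Embedding Dimension One
3. Embedding Dimension at Least Two
4. Pairs of Functions on a Normal Surface
5. Arbitrarily Small Exponents
6. Examples and Consequences

## Introduction

A cluster of zeroes is commonly treated as a multiple zero known with limited accuracy. Two errors are then in play. The forward error is the diameter of the cluster, which is the scale at which the algorithm of Giusti, Lecerf, Salvy and Yakoubsohn [5] stops. The backward error is the distance to the systems in which the cluster really is a single zero.

This article asks whether the first error controls the second. The answer depends on the embedding dimension, and the case singled out in [5] is the only one in which the control is better than linear.

**Preliminaries.** We first fix the norms and define the exponent to be studied.

*Conventions.* Let $\mathcal O:=\mathbb C\{x_1,\dots,x_n\}$, with maximal ideal $\mathfrak m$. Let $F_0\in\mathcal O^n$ have an isolated zero at the origin, of multiplicity $m:=\dim\mathcal O/(F_0)\ge2$. The *embedding dimension* of this zero is the corank of $DF_0(0)$.

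Let $\mathcal A$ be the Banach algebra of series $h=\sum h_\alpha x^\alpha$ with $\|h\|:=\sum|h_\alpha|r^{|\alpha|}<\infty$. Since $\mathfrak m^m\subseteq(F_0)$, we can fix $r>0$ so small that $F_0\in\mathcal A^n$ and that the ideal of $\mathcal A$ generated by $F_0$ contains all monomials of degree $m$. By Rouché's theorem, every $F\in\mathcal A^n$ close to $F_0$ has $m$ zeroes $z_1,\dots,z_m$ in the polydisc of radius $r$, counted with multiplicity, and they are close to the origin. They form the *cluster* of $F$. We use freely the classical fact that $\sum_ih(z_i)$ is analytic in $F$ for every polynomial $h$.

*The Collapse Exponent.* Let $\delta(F)$ be the diameter of the cluster, and let

$$\mathcal M:=\{F\mid\delta(F)=0\},\qquad \varepsilon(F):=\operatorname{dist}(F,\mathcal M).$$

The merged zero may thus sit anywhere and have any local algebra. The *collapse exponent* $\theta(F_0)$ is the supremum of the $\vartheta>0$ such that

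$$\varepsilon(F)\le C\,\delta(F)^\vartheta \tag{1}$$

for some constant $C$ and all $F$ in some neighborhood of $F_0$. It is positive and depends only on the ideal $(F_0)$ (Corollary 1.3).

*Example 1.* For $y^m-t^2y^{m-2}$, the diameter has order $|t|$ and $\varepsilon$ has order $|t|^2$.

*Example 2.* The map $(xy,\ x^2+y^2-tx)$ has a triple zero at the origin and a simple zero at $(t,0)$. Here both $\delta$ and $\varepsilon$ have order $|t|$ (Section 3.5).

**Our Contributions.** The results are gathered in one statement.

**Main Theorem.** *Let $F_0\in\mathcal O^n$ have an isolated multiple zero at the origin.*

a. *If the embedding dimension is $1$, then $\theta(F_0)=2$.*

b. *If the embedding dimension is at least $2$, then $\theta(F_0)\le1$. Equality holds for $(xy,\ x^a+y^b)$, for all $a,b\ge2$.*

c. *Let $n\ge3$, let $2\le w_1<\dots<w_n$ be pairwise coprime integers, let $d:=w_1\cdots w_n$, and let $q\ge(n-2)^2d$ be an integer. Then*

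$$\theta\big(x_1^{qd/w_1},\,x_2^{qd/w_2},\,x_3^{d/w_3},\dots,x_n^{d/w_n}\big)\le\frac1{w_1}.$$

Part (a) is an elementary consequence of the reduction to one variable in [5]. It is proved in Section 2 for comparison. The new results are (b), proved in Section 3, and (c), proved in Sections 4 and 5.

Both need a lower bound on the distance to the whole of $\mathcal M$, whose components are not known. We obtain it by finding more directions in which the cluster stays small than the tangent cone of $\mathcal M$ can contain. For (b) we find two such directions where the cone has room for one. For (c) we regard all equations but two as defining a surface, and we bound the dimension of $\mathcal M$ by means of the canonical cycle of that surface.

The estimates are local, with constants depending on $F_0$. We do not determine the exact exponent in (c), nor the exponent of every zero of embedding dimension two.

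**Related Work.** We know of no earlier study of the best exponent in (1) beyond embedding dimension one. The closest results are the following.

*Location of Clusters.* The criteria of [5] have been followed by others, for corank one [8] and for zeroes of higher corank under regularity assumptions [2, 18]. The method of [2] starts from a nearby singular system, and its authors deliberately leave "nearby" unquantified.

*Nearby Singular Systems.* In one variable, the replacement of a cluster by a multiple root of a nearby polynomial is studied in [10, 13]. In several variables, Pope and Szanto [22] seek the nearest system with prescribed multiplicity structures. Mantzaflaris, Mourrain and Szanto [20] certify, under regularity conditions, a nearby system with an exact multiple root, and they bound the perturbation a posteriori. These bounds are not expressed in terms of the diameter.

*Traces.* Janovitz-Freireich, Rónyai and Szántó [12] show that the small singular values of the matrix of traces are $O(\delta^2)$, in any number of variables. By (b), this quadratic gain passes from the traces to the equations only in embedding dimension one.

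*Punctual Hilbert Schemes.* In the plane, every fat point is a limit of curvilinear ones [1]. Dimension counts show that this fails in three variables [6, 11], and our proof of (c) is a count in the same tradition. General bounds relating multiplicity and codimension are given in [23]. We need a more special bound, sharp in its first two terms.

## 1. Reduction to Finite Dimension

This section shows that $\theta$ can be computed among polynomial maps, and gives the criterion used for the upper bounds in (b) and (c).

### 1.1. Complete Families

Let $T$ be the span of a set of monomials forming a basis of $\mathcal O/(F_0)$. These monomials have degree less than $m$. Let $R:\mathcal A^n\to T^n$ be reduction modulo $(F_0)$.

**Lemma 1.1.** *There is an analytic map $\pi$ from a neighborhood of $F_0$ to $T^n$, with $\pi(F_0)=0$ and $D\pi(F_0)=R$, such that $F$ and $F_0+\pi(F)$ generate the same ideal of $\mathcal A$.*

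*Proof.* There is a bounded linear map $Q$, with values in the $n\times n$ matrices over $\mathcal A$, such that $v=Q(v)F_0+R(v)$. Indeed, each monomial of degree at least $m$ is a monomial multiple of one of degree $m$, and only finitely many monomials remain. The map

$$v\mapsto(\mathrm{Id}+Q(v))(F_0+R(v))=F_0+v+Q(v)R(v)$$

has the identity as derivative at $0$. Let $v(F)$ be its local inverse, and set $\pi(F):=R(v(F))$. □

Call an analytic family $s\mapsto F_s\in\mathcal A^n$, defined near $s=0$, *complete* if its derivative at $0$ followed by $R$ is onto $T^n$.

**Proposition 1.2.** *In a complete family, $\varepsilon(F_s)$ is within constant factors of the distance from $s$ to $\{s'\mid\delta(F_{s'})=0\}$. Inequality (1) holds near $F_0$ if and only if it holds on the family near $s=0$, possibly with another constant.*

*Proof.* The maps $\pi$ and $s\mapsto\pi(F_s)$ are submersions onto $T^n$, hence linear projections in suitable analytic coordinates. The function $\delta$ factors through both. So both distances are comparable to the corresponding distance in $T^n$. □

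Let $P$ be the space of polynomials of degree at most $m$, and let $\mathcal P:=P^n$. Let $\mathcal M_0\subseteq\mathcal P$ be the set of maps having a zero of multiplicity exactly $m$ at the origin. It is given by the rank condition $\dim\mathcal O/((F)+\mathfrak m^{m+1})=m$, so it is locally closed and defined over $\mathbb Q$.

**Corollary 1.3.**

a. *The exponent $\theta(F_0)$ depends only on the ideal $(F_0)\subseteq\mathcal O$, and is invariant under linear changes of coordinates.*

b. *It is positive.*

c. *If $G_i\to F_0$ in $\mathcal M_0$, then $\theta(F_0)\le\liminf\theta(G_i)$.*

*Proof.* By Proposition 1.2, the exponent is determined by the function $\delta$ on the family $F_0+T^n$. This function does not depend on $r$. Multiplying the family by an invertible matrix over $\mathcal O$, or composing it with a linear isomorphism, keeps it complete and changes $\delta$ by at most a bounded factor. This gives (a).

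Let $\bar z$ be the centroid of the cluster. The analytic functions $\sum_i(z_i-\bar z)^\alpha$, for $2\le|\alpha|\le m$, are $O(\delta^2)$, and by Newton's identities their common zero set is $\mathcal M$. Łojasiewicz's inequality [19] in $T^n$ gives (b).

An inequality valid near $F_0$ is valid near $G_i$ for large $i$, which gives (c). □

By Nakayama's lemma, truncating $F_0$ at degree $m$ does not change its ideal. We may therefore assume that $F_0\in\mathcal M_0$, and work in the complete family $\mathcal P$.

### 1.2. Tangent Cones

For $G\in\mathcal M_0$, we now write $\mathcal M$ for the analytic germ $\{\delta=0\}\subseteq\mathcal P$ at $G$, and we take $T$ relative to $G$. The tangent cone $C_G(X)$ of an analytic germ $X$ at $G$ is the set of limits of secant directions. It is also the zero set of the initial forms of the ideal of $X$, and its dimension is $\dim_GX$ [24].

**Lemma 1.4.** *Let $G\in\mathcal M_0$.*

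a. *The space $DG\cdot\mathbb C^n\subseteq\mathcal P$ has dimension $n$ and meets the span of $C_G(\mathcal M_0)$ only at $0$. Moreover $C_G(\mathcal M)=C_G(\mathcal M_0)+DG\cdot\mathbb C^n$.*

b. *The codimension of $C_G(\mathcal M)\cap T^n$ in $T^n$ equals the codimension of $\mathcal M$ in $\mathcal P$ at $G$.*

*Proof.* The map $F\mapsto(F(\,\cdot+\bar z),\bar z)$ is a local isomorphism from $\mathcal P$ to $\{\bar z=0\}\times\mathbb C^n$. It sends $\mathcal M$ to $\mathcal M_0\times\mathbb C^n$, which gives (a). By Lemma 1.1, $C_G(\mathcal M)$ is the preimage under $R$ of a cone in $T^n$, which gives (b). □

**Lemma 1.5.** *If $v\in\mathcal P$ is not in $C_G(\mathcal M)$, then $\varepsilon(G+tv)\ge c|t|$ for some $c>0$ and all small $t$. If also $\delta(G+tv)=O(|t|^w)$, then $\theta(G)\le1/w$.*

*Proof.* If $\varepsilon(G+tv)/|t|$ tends to $0$ along a sequence $t\to 0$, then $v$ is a limit of secant directions of $\mathcal M$. The second claim follows by substituting in (1). □

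Finally, let $\mathcal S$ be an irreducible variety defined over $\overline{\mathbb Q}$. A point of $\mathcal S$ is *generic* if it lies in no proper subvariety defined over $\overline{\mathbb Q}$. Generic points are dense in the usual topology, and the coordinates of a generic point generate a field of transcendence degree $\dim\mathcal S$.

## 2. Embedding Dimension One

We use the setting of [5]. After linear changes of variables and equations, write the variables as $(x,y)\in\mathbb C^{n-1}\times\mathbb C$ and $F=(f,g)$, with $D_xf$ invertible near the origin. Let $x=\phi(y)$ parametrize the curve $f=0$, and put $h(y):=g(\phi(y),y)$. The deflated functions

$$g^{[0]}:=g,\qquad g^{[l+1]}:=\det D(f,g^{[l]})/\det D_xf$$

satisfy $g^{[l]}(\phi(y),y)=h^{(l)}(y)$, by [5, Lemma 3.5].

**Theorem 2.1.** *Assume that $F_0$ has embedding dimension $1$. For $F$ near $F_0$, let $\zeta=(\zeta_x,\zeta_y)$ be the zero of $(f,g^{[m-1]})$ near the origin. Then*

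$$G:=\Big(f,\ g-\sum_{l=0}^{m-2}\frac{g^{[l]}(\zeta)}{l!}(y-\zeta_y)^l\Big)$$

*has a zero of multiplicity $m$ at $\zeta$, and $\|F-G\|=O(\delta(F)^2)$. Moreover $\theta(F_0)=2$.*

*Proof.* On the curve, the last component of $G$ vanishes to order $m$ at $\zeta_y$. On a fixed small disc we have $h=u\prod_i(y-y_i)$, with $u$ and $1/u$ uniformly bounded, and $h^{(m)}$ is close to a nonzero constant. Leibniz's rule gives $h^{(m-1)}(y_1)=O(\delta)$, hence $\zeta_y-y_1=O(\delta)$. A second use of the rule gives $h^{(l)}(\zeta_y)=O(\delta^{m-l})$, which proves the estimate.

The analytic function $\sum_{i<j}(y_i-y_j)^2$ vanishes on $\mathcal M$, so it is $O(\varepsilon)$. For $F=F_0-(0,t^2y^{m-2})$, the $y_i$ are $0$ and $\pm ct+O(t^2)$, with $c\ne0$. The function then equals $2mc^2t^2+O(t^3)$, while $\delta=O(|t|)$. So no exponent larger than $2$ is possible. □

## 3. Embedding Dimension at Least Two

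**Theorem 3.1.** *If $F_0$ has embedding dimension at least $2$, then $\theta(F_0)\le1$.*

Consider the maps of $\mathcal M_0$ that have corank at least $2$ at the origin, and let $\mathcal S$ be an irreducible component of this set containing $F_0$. By Corollary 1.3(c), it suffices to prove $\theta(G)\le1$ for a generic point $G$ of $\mathcal S$. We fix such a point until the end of Section 3.4.

### 3.1. Dimension of the Stratum

We use Grothendieck's connectedness theorem [7, Exposé XIII] in the following form. Suppose that $n$ equations cut out of an irreducible analytic germ of dimension $e$ a union of two analytic germs, neither containing the other. Then these two germs meet in dimension at least $e-n-1$. The use of connectedness to bound ramification loci goes back to Gaffney and Lazarsfeld [4].

**Lemma 3.2.** $\dim_G\mathcal M_0\le\dim\mathcal S+1$.

*Proof.* We count codimensions in $\mathcal P_0:=\{F\in\mathcal P\mid F(0)=0\}$.

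Let $X\subseteq\mathcal P_0$ be an irreducible germ at $G$ whose general member has multiplicity $\mu<m$ at the origin. In $X\times\mathbb C^n$, the equations $F(x)=0$ define the union of $X\times\{0\}$ and of the closure $Z$ of the remaining solutions. The germ $Z$ is nonempty because $\mu<m$. If $(F,0)\in Z$, then $F$ has multiplicity larger than $\mu$ at the origin, by conservation of the number of zeroes. In particular $Z$ does not contain $X\times\{0\}$. By the connectedness theorem, $X$ contains an irreducible germ of dimension at least $\dim X-1$ on which the multiplicity exceeds $\mu$.

The maps of corank at least $2$ have codimension $4$ and multiplicity at least $4$. Starting from a component of their germ at $G$, at most $m-4$ such steps lead to a germ contained in $\mathcal M_0$, hence in $\mathcal S$. So $\mathcal S$ has codimension at most $m$.

Near a map of corank $1$, the set $\mathcal M_0$ is defined by $h'(0)=\dots=h^{(m-1)}(0)=0$, in the notation of Section 2. These equations are independent, since adding $y^l$ to $g$ adds $y^l$ to $h$. Every component of $\mathcal M_0$ through $G$ contains $\mathcal S$. So it either equals $\mathcal S$, or contains maps of corank $1$ and has codimension $m-1$. □

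### 3.2. Derivations

A derivation $\partial$ of the field $\mathbb C$ vanishes on $\overline{\mathbb Q}$. We let it act on polynomials and formal series through their coefficients. Put

$$W:=\{\partial G\mid\partial\text{ a derivation of }\mathbb C\}\subseteq\mathcal P.$$

Since $G$ is generic, $W$ is a complex vector space of dimension $\dim\mathcal S$. It is the tangent space of $\mathcal S$ at $G$. The next lemma is a standard consequence of generic normal flatness, and we give a direct proof.

**Lemma 3.3.** $C_G(\mathcal M_0)+W=C_G(\mathcal M_0)$.

*Proof.* The ideal $\mathcal I$ of polynomials vanishing on $\mathcal M_0$ is defined over $\mathbb Q$, so it is stable under $\partial$. Let $v:=\partial G$, and let $D_v$ be the derivative in the direction $v$. For $\Phi\in\mathcal I$, put $\Psi(F):=\Phi(G+F)$, and let $\Psi_e$ be its initial form, of degree $e$. Then

$$(\partial\Phi)(G+F)=(\partial\Psi)(F)-D_v\Psi(F).$$

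The right side has no terms of degree less than $e-1$, and its part of degree $e-1$ is $-D_v\Psi_e$. So the ideal of initial forms is stable under $D_v$. By Taylor's formula, its zero set is stable under translation by $v$. □

### 3.3. Two Directions Along a Curve

The set $\mathcal S$ is stable under the connected group $\mathrm{GL}_n(\mathbb C)$ acting on the equations. Multiplying $G$ by an invertible rational matrix keeps it generic and does not change $\theta(G)$. We may therefore assume that the last basis vector $e_n$ is not in the tangent cone of the germ of critical values of $G$.

Write $G=(f,g)$, with $g$ the last component, and let $\Gamma$ be the curve germ $f=0$. The matrix $DG$ is invertible on $\Gamma\setminus\{0\}$, so the complete intersection $\Gamma$ is reduced. It is singular, since $Df(0)$ has rank at most $n-2$. Choose normalizations $\xi_i(\tau)$ of its branches such that

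$$G\circ\xi_i=\tau^{m_i}e_n. \tag{2}$$

Let $\mathfrak i\supseteq(G)$ be the ideal of the $j\in\mathcal O$ such that $\operatorname{ord}(j\circ\xi_i)\ge m_i$ for all $i$. Equivalently, $|j|=O(|g|)$ on $\Gamma$.

**Lemma 3.4.** *There is a subspace $V\subseteq P$ of dimension $2$ such that $V\cap\mathfrak i=0$, and such that $\delta(G+tje_n)=O(|t|)$ for every $j\in V$.*

*Proof.* We first show that every $j\in\mathfrak i$ satisfies $|j|=O(\|G\|)$ on a whole neighborhood of the origin. This is an instance of the specialization of integral closure; compare [9].

Let $\sigma_k(y)$ be the $k$th elementary symmetric function of the values of $j$ on the fiber $G^{-1}(y)$. It is analytic in $y$. Put $\alpha:=\min_k\operatorname{ord}(\sigma_k)/k$, so that $|j|=O(\|G\|^\alpha)$, and suppose that $\alpha<1$.

Choose a small ball $\Omega$ around $e_n$. For small $\eta>0$ the ball $\eta\Omega$ contains no critical value, so $G$ has $m$ analytic inverse branches $\psi_1,\dots,\psi_m$ on it. The functions $y\mapsto\eta^{-\alpha}j(\psi_i(\eta y))$ are uniformly bounded on $\Omega$, and their values at $e_n$ are $O(\eta^{1-\alpha})$. By Montel's theorem they converge, along a sequence $\eta\to0$, to functions vanishing at $e_n$. Take $k$ attaining the minimum. The $k$th elementary symmetric function of the limits is the initial form of $\sigma_k$. It is a nonzero polynomial of degree $\alpha k<k$ that vanishes to order at least $k$ at $e_n$, which is impossible. Hence $\alpha\ge1$.

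Since $\|G\|=O(\|x\|^2)$ on $\ker DG(0)$, the differential at $0$ of every $j\in\mathfrak i$ vanishes on this kernel. Let $\ell$ be a linear form with $\operatorname{ord}(\ell\circ\xi_i)=\operatorname{ord}\xi_i$ for all $i$. The kernel has dimension at least $2$, so $\mathfrak i+(\ell)$ is strictly contained in $\mathfrak m$. Multiplication by $\ell$ on $\mathcal O/\mathfrak i$ thus has a cokernel, and hence a kernel, of dimension at least $2$. Lift a plane of this kernel to $V\subseteq P$.

For $j\in V$ we have $\|x\|\,|j|\le c|g|$ on $\Gamma$. A zero $x\ne0$ of $G+tje_n$ lies on $\Gamma$ and satisfies $|t|\,|j(x)|=|g(x)|\ne0$. Hence $\|x\|\le c|t|$. □

**Lemma 3.5.** *If $j\in P$ and $je_n\in W+DG\cdot\mathbb C^n$, then $j\in\mathfrak i$.*

*Proof.* Write $je_n=\partial G+DG\cdot a$. Applying $\partial$ and $d/d\tau$ to (2) gives

$$(\partial G)\circ\xi_i+DG(\xi_i)\,\partial\xi_i=0,\qquad DG(\xi_i)\,\xi_i'=m_i\tau^{m_i-1}e_n.$$

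Since $DG(\xi_i)$ is invertible over $\mathbb C((\tau))$, it follows that

$$a-\partial\xi_i=\varphi_i\,\xi_i',\qquad\text{where }\varphi_i:=\frac{j\circ\xi_i}{m_i\tau^{m_i-1}}. \tag{3}$$

Let $B\subseteq\prod_i\mathbb C[[\tau]]$ be the completed local ring of $\Gamma$. Let $\prod_i\tau^{c_i}\mathbb C[[\tau]]$ be its conductor, that is, the largest ideal of the product contained in $B$. As $\Gamma$ is singular, the conductor is a proper ideal of $B$, so every $c_i\ge1$.

Fix $i$ and $k\ge c_i$. There is an $h\in\mathbb C[[x]]$ that restricts to $\tau^k$ on branch $i$ and to $0$ on the others. The derivation $\partial$ kills each of these restrictions. By (3), on every branch $l$,

$$(\partial h+Dh\cdot a)\circ\xi_l=\varphi_l\,(h\circ\xi_l)'.$$

So $B$ contains the element equal to $\varphi_i\tau^{k-1}$ on branch $i$ and to $0$ elsewhere. This holds for every $k\ge c_i$, and $B$ contains all elements of sufficiently high order. Hence $B$ contains $\varphi_i\tau^{c_i-1}\mathbb C[[\tau]]$, placed on branch $i$. Maximality of the conductor gives $\operatorname{ord}\varphi_i\ge1$, that is, $\operatorname{ord}(j\circ\xi_i)\ge m_i$. □

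### 3.4. Proof of Theorem 3.1

Suppose that $\theta(G)>1$. By Lemmas 1.5 and 3.4, the cone $C_G(\mathcal M)$ contains $Ve_n$. By Lemmas 1.4 and 3.3, it is stable under addition of $W\oplus DG\cdot\mathbb C^n$. By Lemma 3.5, it therefore contains a vector space of dimension $\dim\mathcal S+n+2$. But its dimension is at most $\dim\mathcal S+n+1$, by Lemmas 1.4 and 3.2. □

### 3.5. Sharpness

**Proposition 3.6.** *For $a,b\ge2$, the map $F_0=(xy,\ x^a+y^b)$, of multiplicity $m=a+b$, satisfies $\theta(F_0)=1$.*

*Proof.* Consider

$$F_s:=(xy-e,\ g),\qquad g:=x^a+y^b+c+\sum_{0<i<a}p_ix^i+\sum_{0<j<b}q_jy^j,$$

with parameters $s=(e,c,p,q)$. Let $\eta$ range over $\mathcal P$. The family $F_s\circ(\mathrm{Id}+\eta)$ is complete. Indeed, multiples of the columns $(y,ax^{a-1})$ and $(x,by^{b-1})$ of $DF_0$ reduce any first component to a constant, and $x$ times the first column is $(0,ax^a)$ modulo $(F_0)$. Composition with $\mathrm{Id}+\eta$ changes $\delta$ by a bounded factor. So it suffices to find $s'$ with $\delta(F_{s'})=0$ and $s'-s=O(\delta)$, where $\delta:=\delta(F_s)$.

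Let $z_i=(x_i,y_i)$ be the zeroes of $F_s$. For $e\ne0$, the $x_i$ are the roots of $x^bg(x,e/x)$. This polynomial is monic of degree $m$ with constant term $e^b$, and every such polynomial arises from some $(c,p,q)$. Its coefficients include $c$ and the $p_i$. The symmetric statements hold for the $y_i$, and $e=x_1y_1$. Hence

$$s=\Pi(z_1,\dots,z_m),\qquad\prod_i(-x_i)=e^b,\qquad\prod_i(-y_i)=e^a, \tag{4}$$

for a fixed polynomial map $\Pi$ with $\Pi(0)=0$. By continuity, (4) also holds when $e=0$.

If all the $|x_i|$ and $|y_i|$ are at most $2\delta$, take $s'=0$. Otherwise we may assume by symmetry that $|x_1|\ge|y_1|$ and $|x_1|>2\delta$. Then $e\ne0$ by (4). With principal logarithms, put

$$x_0:=x_1\exp\Big(\frac1m\sum_i\log\frac{x_i}{x_1}\Big),\qquad z_0:=(x_0,e/x_0).$$

We have $x_0-x_i=O(\delta)$. Since $|e|\le|x_1|^2$, we also have $|e/x_0-y_i|\le4|x_0-x_i|$. The polynomial $(x-x_0)^m$ has constant term $e^b$, so it arises from the parameter $s'=\Pi(z_0,\dots,z_0)$. Thus $\delta(F_{s'})=0$ and $s'-s=O(\delta)$. This gives $\theta\ge1$, and Theorem 3.1 gives equality. □

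For $a=b=2$, the relations (4) show that a member of the family with a fourfold zero satisfies $|p_1|=|q_1|$. Example 2 has $(p_1,q_1)=(-t,0)$, so its distance to $\mathcal M$ has order $|t|$.

## 4. Pairs of Functions on a Normal Surface

We bound from below the number of conditions needed for two functions on a surface to meet with multiplicity $m$ at a given point.

Let $S\subseteq\mathbb C^n$ be a normal algebraic surface through the origin, and let $X\to S$ be its minimal resolution. The *canonical cycle* $\Delta$ is the rational combination of the exceptional curves $E$ over the origin such that $\Delta\cdot E=K_X\cdot E$ for each of them. The intersection form on these curves is negative definite. If $S$ is smooth at the origin, then $\Delta=0$.

**Proposition 4.1.** *Assume that $S$ is defined over an algebraically closed field $\Bbbk\subseteq\mathbb C$. Let $g=(g_1,g_2)\in P^2$ satisfy $\dim\mathcal O_{S,0}/(g)=m$. Then the field generated over $\Bbbk$ by the coefficients of $g$ has transcendence degree at most*

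$$2\dim P-m+\sqrt{-\Delta^2\,m}.$$

The colength estimate in the proof is Kato's Riemann–Roch formula [14], combined with an inequality found in [21]. We include the short derivation.

*Proof.* We work over $\operatorname{Spec}\mathcal O_{S,0}$. Let $Z$ be the divisorial part of the ideal $(g)\mathcal O_X$. Blow up the remaining base points one at a time, until we reach a surface $Y$ with $(g)\mathcal O_Y=\mathcal O_Y(-Z')$. Let $s$ be the number of blow-ups, and let $\nu_1,\dots,\nu_s\ge1$ be the multiplicities of the base points.

The ring $\mathcal O_{S,0}$ is Cohen–Macaulay, so the ideal $(g)$ has multiplicity $m$. Hence

$$m=-Z'^2=-Z^2+\sum_i\nu_i^2,\qquad K_Y\cdot Z'=\Delta\cdot Z-\sum_i\nu_i.$$

In particular, the Cauchy–Schwarz inequality gives $\Delta\cdot Z\le\sqrt{-\Delta^2\,m}$.

Let $\mathfrak q:=H^0(\mathcal O_Y(-Z'))$. This is an ideal of $\mathcal O_{S,0}$ containing $g_1$ and $g_2$. Let $L$ be its colength. The cohomology sequence of $0\to\mathcal O_Y(-Z')\to\mathcal O_Y\to\mathcal O_{Z'}\to0$ gives

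$$L=\chi(\mathcal O_{Z'})+h^1(\mathcal O_Y)-h^1(\mathcal O_Y(-Z')).$$

A general linear combination of $g_1$ and $g_2$ defines an injection $\mathcal O_Y\to\mathcal O_Y(-Z')$. The support of its cokernel contains no exceptional curve, so it is affine. Hence $h^1(\mathcal O_Y(-Z'))\le h^1(\mathcal O_Y)$, and

$$2L\ge2\chi(\mathcal O_{Z'})=-Z'^2-K_Y\cdot Z'\ge m-\sqrt{-\Delta^2\,m}+s. \tag{5}$$

The surface $X$ and its exceptional curves are defined over $\Bbbk$. Each point blown up lies on the fiber over the origin, which has dimension at most $1$. So $Y$, $Z'$ and $\mathfrak q$ are defined over an extension $\Bbbk'$ of $\Bbbk$ of transcendence degree at most $s$.

Since $\mathfrak q$ contains the $m$th power of the maximal ideal, its preimage in $P$ has codimension $L$. This subspace is defined over $\Bbbk'$ and contains $g_1$ and $g_2$. The transcendence degree is therefore at most $s+2(\dim P-L)$, and (5) concludes the proof. □

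## 5. Arbitrarily Small Exponents

Let $n$, $w_i$, $d$ and $q$ be as in Part (c) of the Main Theorem. Give $x_i$ the weight $w_i$, and put

$$u_i:=x_i^{d/w_i},\qquad N:=qd,\qquad\lambda:=d^{n-3},\qquad k:=(n-2)d-\sum_iw_i+1.$$

Then $2\le k\le(n-2)d-1$ and $N\ge(n-2)^2d^2$. Define

$$f^0:=(u_i+u_1+i\,u_2)_{3\le i\le n},\qquad G:=(f^0,\ u_1^q,\ u_2^q).$$

The first $n-2$ components of $G$ are weighted homogeneous of weight $d$, and the last two of weight $N$. The origin is the only zero of $G$, and its multiplicity is $m=\lambda N^2$.

**Theorem 5.1.** *There are a polynomial map $v$ and a constant $c>0$ such that, for small $t$,*

$$\delta(G+tv)=O(|t|^{w_1})\qquad\text{and}\qquad\varepsilon(G+tv)\ge c|t|.$$

*In particular $\theta(G)\le1/w_1$.*

The proof compares two codimensions. That of $\mathcal M$ is at least $\lambda N(N-k)-n$. That of the perturbations which lower the weights by at most one is at most $\lambda N(N-k)-\lambda N/2$.

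### 5.1. The Surfaces

Let $f$ be obtained from $f^0$ by adding terms of weight less than $d$, and let $S:=\{f=0\}\subseteq\mathbb C^n$. Homogenize $f$ with a variable $x_0$ of weight $1$. This defines $\bar S\subseteq\mathbb P(1,w_1,\dots,w_n)$. Its part at infinity, $H:=\{x_0=0,\ f^0=0\}$, does not depend on $f$.

The linear forms $u_1$, $u_2$ and $u_1+i\,u_2$ are pairwise independent. So at most one coordinate vanishes at a nonzero solution of $f^0=0$. At such a point $Df^0$ has rank $n-2$, and the stabilizer in $\mathbb C^*$ is trivial because the weights are pairwise coprime. Hence $H$ is a smooth curve, $\bar S$ is a smooth surface near $H$, and $H$ is an ample Cartier divisor.

The singular locus of $\bar S$ misses $H$, so it is finite. The complete intersection $S$ is therefore normal. For $f=f^0$, this shows that the cone $f^0=0$ is irreducible. So $H$ is irreducible, and then so is $\bar S$ for every $f$. The weighted Bézout and adjunction formulas [3] give

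$$H^2=\lambda,\qquad K_{\bar S}=(k-2)H,\qquad 2\operatorname{genus}(H)-2=(k-1)\lambda. \tag{6}$$

The next bound is the one suggested by Laufer's semicontinuity theorem for the canonical cycle [17]. The compactification allows a direct proof by the usual argument of adjunction theory.

**Lemma 5.2.** *If $S$ contains the origin, then its canonical cycle there satisfies $-\Delta^2\le k^2\lambda$.*

*Proof.* Let $X$ be the minimal resolution of $\bar S$. Then $K_X=(k-2)H+\sum_p\Delta_p$, where $\Delta_p$ is the canonical cycle at the singular point $p$. The surface $X$ is not $\mathbb P^2$, since otherwise it would have no exceptional curve and $K_X=(k-2)H$ would be nef.

By Mori's cone theorem for surfaces [15, Theorems 1.24 and 1.28], the closed cone of curves of $X$ is therefore generated by classes on which $K_X\ge0$ and by curves $\Gamma$ with $-2\le K_X\cdot\Gamma<0$. Such a curve is not exceptional, by minimality of the resolution, so $H\cdot\Gamma\ge1$. Thus $K_X+2H$ is nef, and

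$$0\le(K_X+2H)^2=k^2\lambda+\sum_p\Delta_p^2\le k^2\lambda+\Delta^2.\qquad\square$$

### 5.2. Codimension of the Multiple Zeroes

**Lemma 5.3.** *The codimension of $\mathcal M$ in $\mathcal P$ at $G$ is at least $\lambda N(N-k)-n$.*

*Proof.* Let $\mathcal P'\subseteq\mathcal P$ be the affine subspace of the maps $(f,g)$, with $f$ as in Section 5.1 and $g\in P^2$ arbitrary. Let $(f,g)$ be a generic point of a component of $\mathcal M_0\cap\mathcal P'$. Apply Proposition 4.1 to the surface $f=0$, taking for $\Bbbk$ the algebraic closure of the field generated by the coefficients of $f$. With Lemma 5.2, this shows that the codimension of the component in $\mathcal P'$ is at least

$$m-\sqrt{k^2\lambda m}=\lambda N(N-k).$$

The subspace $\mathcal P'$ contains $G$, and intersecting with it lowers the local dimension by at most $\operatorname{codim}\mathcal P'$. So the same bound holds for the codimension of $\mathcal M_0$ in $\mathcal P$ at $G$. Lemma 1.4(a) gives the claim. □

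### 5.3. Directions with a Small Cluster

Let $T$ be spanned by a monomial basis of the graded algebra $\mathcal O/(G)$. Let $d_i\in\{d,N\}$ be the weight of $G_i$. Let $V\subseteq T^n$ consist of the $v$ such that every monomial of $v_i$ has weight at least $d_i-1$.

**Lemma 5.4.** *Every $v\in V$ satisfies $\delta(G+tv)=O(|t|^{w_1})$.*

*Proof.* Let $x\ne0$ belong to the cluster, and put $\varrho:=\max_i|x_i|^{1/w_i}$, which is less than $1$ for small $t$. By homogeneity and compactness, $|G_i(x)|\ge c\varrho^{d_i}$ for some $i$, with $c>0$ independent of $x$. On the other hand $|v_i(x)|\le C\varrho^{d_i-1}$. Since $G_i(x)=-tv_i(x)$, we get $\varrho=O(|t|)$, and so $\|x\|=O(|t|^{w_1})$. □

**Lemma 5.5.** *The codimension of $V$ in $T^n$ is at most $\lambda N(N-k)-\lambda N/2$.*

*Proof.* Let $b_j$ be the dimension of the part of weight $j$ of the domain $\mathbb C[x]/(f^0)$, and put $B(M):=\sum_{j<M}b_j$. The algebra $\mathcal O/(G)$ agrees with this domain in weights less than $N$. Hence

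$$\operatorname{codim}V=(n-2)B(d-1)+2B(N-1).$$

The part of weight $j$ embeds in the sections of a line bundle of degree $j\lambda$ on $H$. So $b_j\le j\lambda+1\le\lambda(j+1)$ for all $j\geq 0$. For $j\ge k$, formula (6) and the Riemann–Roch theorem give $b_j\le\lambda\big(j-\frac{k-1}2\big)$. Summing, we obtain

$$2B(d-1)\le\lambda d(d-1),\qquad 2B(N-1)\le\lambda k(k+1)+\lambda(N-1)(N-1-k).$$

Therefore

$$\frac{\operatorname{codim}V}{\lambda}\le N(N-k)-2N+(k+1)^2+\frac{(n-2)d(d-1)}2.$$

The last two terms are at most $N$ and $N/2$ respectively. □

### 5.4. Proofs of Theorem 5.1 and of Part (c)

We have $\lambda N/2\ge d^2/2>n$. By Lemmas 5.3, 5.5 and 1.4(b), the dimension of $V$ exceeds that of $C_G(\mathcal M)\cap T^n$. Choose $v\in V$ outside this cone. Lemmas 5.4 and 1.5 then give Theorem 5.1. □

For Part (c), consider

$$G_\eta:=\big((u_i+\eta(u_1+i\,u_2))_{3\le i\le n},\ u_1^q,\ u_2^q\big).$$

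For $\eta\ne0$, a scaling of $x_1$ and $x_2$ turns the ideal $(G_\eta)$ into $(G)$. So $\theta(G_\eta)\le1/w_1$. Up to the order of its components, $G_0$ is the map of Part (c), and its multiplicity is again $q^2d^{n-1}=m$. Corollary 1.3(c) gives $\theta(G_0)\le1/w_1$. □

## 6. Examples and Consequences

### 6.1. Three Variables

For $n=3$ and $q=d$, the multiplicity is $m=d^4$. The first cases are the following.

| Weights | Map | Multiplicity | Exponent |
|---|---|---|---|
| $2,3,5$ | $(x^{450},y^{300},z^{6})$ | $30^4$ | $\le1/2$ |
| $3,4,5$ | $(x^{1200},y^{900},z^{12})$ | $60^4$ | $\le1/3$ |
| $5,6,7$ | $(x^{8820},y^{7350},z^{30})$ | $210^4$ | $\le1/5$ |

The weights $p$, $p+1$, $p+2$, with $p\geq 3$ odd, give $m<(p+1)^{12}$. So for infinitely many $m$ there is a zero of multiplicity $m$ in three variables with

$$\theta<\frac1{m^{1/12}-1}.$$

These bounds apply to every method that replaces a cluster by a zero of full multiplicity of a nearby system. In three or more variables, the backward error of such a method cannot be bounded by a power of the diameter that is independent of the multiplicity.

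### 6.2. Commuting Matrices

A matrix of spectral radius $\rho$ is within $\rho$ of a nilpotent matrix in operator norm: delete the diagonal of its Schur form [16]. For commuting triples, no estimate of this kind holds with an exponent independent of the size.

**Corollary 6.1.** *For every $w$ there is an analytic family $M(t)$ of commuting triples of matrices whose eigenvalues are $O(|t|^w)$, and whose distance to the set of commuting nilpotent triples is at least $c|t|$, for some $c>0$ and all small $t$.*

*Proof.* Take $n=3$, $w_1\ge w$ and $F_t:=G+tv$ as in Theorem 5.1. The algebra $\mathbb C\{x,t\}/(F_t)$ is finite and flat over $\mathbb C\{t\}$, so it is free on the monomials $b$ spanning $T$. Let $M(t)$ be the matrices of multiplication by $x_1,x_2,x_3$. Their eigenvalues are coordinates of points of the cluster, which are $O(|t|^{w_1})$ by the proof of Lemma 5.4. Let $\mathbf 1$ be the class of $1$. Then $F_t(M(t))=0$, and the vectors $b(M(t))\mathbf 1$ form the standard basis.

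Let $M'$ be a commuting nilpotent triple at a small distance $\eta$ from $M(t)$. The vectors $b(M')\mathbf 1$ are close to the standard basis, and $F_t(M')\mathbf 1=O(\eta)$. So there is a $v'\in T^3$ of norm $O(\eta)$ with $(F_t-v')(M')\mathbf 1=0$. Then $h\mapsto h(M')\mathbf 1$ maps $\mathcal O/(F_t-v')$ onto $\mathbb C^m$. Hence $F_t-v'\in\mathcal M$ and $\varepsilon(F_t)=O(\eta)$. Theorem 5.1 concludes the proof. □

### 6.3. The Remaining Case

In embedding dimension two we have proved that $0<\theta\le1$, and that $\theta=1$ for the zeroes of Proposition 3.6. We do not know whether $\theta=1$ for every zero of embedding dimension two, or even whether these exponents have a positive lower bound.
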